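# A General Framework for $L_1$-Regularized Distributed Optimization with Nearly Linear Total Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models are often trained on data that are spread over machines by training point. For $d$ features and accuracy $\epsilon$, accelerated methods then exchange about $d/\sqrt\epsilon$ numbers per machine. We give a framework that uses $\tilde O(d+\sqrt{d/\epsilon})$ bits per machine, with no statistical assumption on the data or on their partition. When $d\ge1/\epsilon$, the entire optimization costs as much as polylogarithmically many gradients, which is optimal up to logarithmic factors. For the lasso and sparse logistic regression, this cost is reached in $\tilde O(1/\epsilon)$ rounds. The framework allows any convex regularizer on any domain enclosed in a polytope with polynomially many vertices. It extends to non-smooth losses and zero-sum games at a cost of $\tilde O(d+\sqrt d/\epsilon)$ bits. Underlying these results is a new bound on the number of directional derivatives needed for smooth convex minimization.

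## 1 Introduction

When a model is trained on several machines, the network is usually the scarce resource. For sparse models the difficulty is acute. The solution may have few nonzero entries, yet every local gradient is a dense vector with one entry per feature.

The CoCoA framework of Smith et al. (2018) responds by matching the layout of the data to the objective. Its dual variant distributes training points and needs a strongly convex regularizer. Its primal variant handles $L_1$ regularization, but distributes features. Neither covers a non-smooth loss together with an $L_1$ penalty.

Data are usually collected by training point, and changing the layout means moving the dataset. We therefore ask what the "wrong" layout really costs: *how many bits are needed to solve an $L_1$-regularized problem whose training points are partitioned arbitrarily?*

Let $L$ bound the curvature of the loss along each coordinate, let $R$ bound the $L_1$ norm of the solution, and put $\kappa=LR^2/\epsilon$. Greedy methods need $O(\kappa)$ steps, but every step requires a full gradient. Randomized coordinate methods exchange one number per step, but their guarantees need $d$ times as many steps. In both cases $d$ multiplies the dependence on accuracy, and the same is true after acceleration. We show that the two costs can be added instead.

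### 1.1 Contributions

**General framework.** We give a protocol that uses $\tilde O(d+\sqrt{d\kappa})$ bits per machine (Theorem 3). The regularizer need not be separable or strongly convex. The protocol sees the loss only through that many directional derivatives, so the result is also an oracle bound for a single machine.

**Few rounds.** For the $L_1$ penalty, an explicit variant uses $\tilde O(\kappa)$ rounds and $\tilde O(d+\kappa)$ bits in total (Theorem 4). It keeps the $1/\epsilon$ round dependence of CoCoA. For $\kappa\le d$, all of its messages together are no longer than polylogarithmically many vectors.

**Optimality.** Every protocol needs $\Omega(d)$ bits, even at constant accuracy (Theorem 5). The communication complexity of the lasso on partitioned training points is therefore $\tilde\Theta(d)$ per machine for $16\le\kappa\le d$.

**Non-smooth losses.** The case that CoCoA leaves open, which includes the $L_1$-regularized SVM, costs $\tilde O(d+\sqrt d\,R/\epsilon)$ bits (Corollary 7).

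*Table 1: Worst-case guarantees for smooth losses with an $L_1$ penalty, ignoring logarithms.*

| Method | Rounds | Bits per machine |
|---|---|---|
| Frank–Wolfe (Jaggi, 2013) | $\kappa$ | $d\kappa$ |
| Accelerated gradient (Nesterov, 2005) | $\sqrt\kappa$ | $d\sqrt\kappa$ |
| Accelerated coordinate descent (Fercoq and Richtárik, 2015) | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| Theorem 3 | $d+\sqrt{d\kappa}$ | $d+\sqrt{d\kappa}$ |
| Theorem 4 | $\kappa$ | $d+\kappa$ |
| Lower bound (Theorem 5) | any | $d$ |

## 2 Background and Setup

We consider problems of the form
$$\min_{\alpha\in\mathcal D}\ \mathcal O(\alpha):=f(\alpha)+g(\alpha),\qquad f=\sum_{k=1}^Kf_k. \tag{A}$$
Each $f_k:\mathbb R^d\to\mathbb R$ is convex and twice continuously differentiable, and is known only to machine $k$. The set $\mathcal D$ is compact and convex with nonempty interior. The function $g$ is convex and continuous on $\mathcal D$. Both are public.

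### 2.1 Definitions

For $H\succeq0$ write $\|h\|_H^2=h^\top Hh$. The matrix $\nabla^3\Phi[h]$ is the derivative of $\nabla^2\Phi$ in direction $h$.

**Definition 1 (Self-concordance).** A convex $C^3$ function $\Phi$ is *self-concordant* if $|h^\top\nabla^3\Phi[h]h|\le2\|h\|_H^3$ at every point and for every $h$, where $H=\nabla^2\Phi$.

**Definition 2 (Trace constant).** Such a function has *trace constant* $c$ if, at every point,
$$|\operatorname{tr}(S\,\nabla^3\Phi[h])|\le c\,\|h\|_H$$
for all $h$ and all $S\succeq0$ with $S^{1/2}HS^{1/2}\preceq I$. We call these matrices $S$ *admissible*.

In dimension $n$, self-concordance alone gives trace constant $2n$. We will need $O(\sqrt n)$.

### 2.2 Assumptions and Problem Cases

**Assumption 1 (Curvature along atoms).** There are public vectors $v_1,\dots,v_N$ such that, after a translation, $\mathcal D\subseteq\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$ and
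$$v_j^\top\nabla^2f(\alpha)v_j\le C\qquad\text{for all }j\text{ and all }\alpha\in\mathbb R^d.$$

We take $\epsilon\le C$ and set $\kappa=C/\epsilon$. In the **$L_1$ case**, $\mathcal D$ lies in an $L_1$ ball of radius $R$ and the diagonal entries of $\nabla^2f$ are at most $L$. Then $v_j=Re_j$, $N=d$ and $C=LR^2$.

A known number $G\ge C$ bounds the scale of the problem:
$$\epsilon+\max_{\mathcal D}g-\min_{\mathcal D}g+\sum_k|\langle\nabla f_k(\alpha),\alpha'-\alpha''\rangle|\le G\qquad(\alpha,\alpha',\alpha''\in\mathcal D).$$
It enters the bounds only through
$$\ell:=c_0\log(2KNG/\epsilon),$$
where $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\ell$.

### 2.3 Running Examples

Let $f(\alpha)=\frac1m\sum_{i=1}^m\phi_i(x_i^\top\alpha)$, with features normalized so that $\frac1m\sum_ix_{ij}^2\le1$. If $0\le\phi_i''\le1$, then $L=1$, however strongly the features are correlated. Taking $g=\lambda\|\cdot\|_1$ gives the lasso and sparse logistic regression. For nonnegative losses one may take $R=f(0)/\lambda$, as in the bounded support modification of Smith et al. (2018).

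### 2.4 Data Partitioning and Communication

In these examples, $f_k$ collects the terms stored on machine $k$, and the partition is arbitrary. In one round, every machine sends a message to a coordinator and receives a reply. Local computation is free and randomness is shared. The cost of a protocol is the largest number of bits sent and received by any one machine.

Our protocols use a single primitive. To **measure** in a public direction $u$, each machine rounds $\langle\nabla f_k(\alpha),u\rangle$ to a multiple of $\varsigma/K$, where $\varsigma:=Ge^{-\ell}$. The coordinator returns the sum, which is within $\varsigma$ of $\langle\nabla f(\alpha),u\rangle$. Every measurement below takes $O(\ell)$ bits per machine.

## 3 The Method

All machines hold the same iterate. They draw random directions whose covariance is adapted to that iterate, measure the gradient along them, and apply the same update.

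### 3.1 The Generalized Framework

We first absorb the regularizer into the domain. Let $n=d+1$ and
$$\mathcal X=\{(\alpha,\zeta):\alpha\in\mathcal D,\ g(\alpha)\le\zeta\le\max_{\mathcal D}g+\epsilon\},\qquad F(\alpha,\zeta)=f(\alpha)+\zeta.$$
The minimum $F^\star$ of $F$ on $\mathcal X$ is the optimal value of (A), and
$$|\langle\nabla F(x),x'-x''\rangle|\le G\qquad(x,x',x''\in\mathcal X). \tag{1}$$
A measurement of $\nabla f$ gives one of $\nabla F$.

**The mirror map.** By the theorem of Kiefer and Wolfowitz (1960), some probability vector $p'$ satisfies $v_j^\top(\sum_ip_i'v_iv_i^\top)^{-1}v_j\le d$ for all $j$. Put $p_j=(p_j'+1/N)/2$ and
$$\Lambda(\vartheta)=\sum_jp_j\cosh\langle\vartheta,v_j\rangle .$$
Let $\Phi_0$ be the entropic barrier of $\mathcal X$, that is, the convex conjugate of $\vartheta\mapsto\log\int_{\mathcal X}e^{\langle\vartheta,x\rangle}dx$. Define
$$\Phi(\alpha,\zeta)=d\,\Lambda^*(\alpha)+\Phi_0(\alpha,\zeta),\qquad\Psi=\Phi^*.$$
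The gradient $\nabla\Psi$ maps $\mathbb R^n$ onto the interior of $\mathcal X$.

**Parameters.** Let $\beta\ge1$ be the absolute constant of Lemma 1 below. Set
$$\rho_0=\frac1{50\beta},\qquad\gamma=\frac{\rho_0}{3\sqrt\ell},\qquad\omega=\frac n\gamma,\qquad\tau=\frac{C(2+2\log4N)}d,$$
$$\Delta=2+d\log4N+n\log\frac{40G}\epsilon,\qquad B(A)=\min\Big\{A,\sqrt{\frac{A\omega}{200\tau}}\Big\}.$$
Write $\operatorname{clip}$ for projection onto $[-\rho_0,\rho_0]$.

> **Algorithm 1: Generalized framework**
>
> Start with $\vartheta=0$, $x=\nabla\Psi(0)$ and $A=1/G$. While $A<20\Delta/\epsilon$:
>
> 1. Set $z=\nabla\Psi(\vartheta)$ and $M=\nabla^2\Psi(\vartheta)$.
> 2. Measure $\nabla F(x)$ along $M^{1/2}\xi_i$ for $J=\Theta(\ell)$ independent uniform unit vectors $\xi_i$. From the answers $s_i$, set $\hat G=2\big(\frac nJ\sum_is_i^2\big)^{1/2}+2\sqrt n\,\varsigma$.
> 3. Set $a=\min\{B(A)/\omega,\ \gamma/(\sqrt n\,\hat G)\}$, $A^+=A+a$ and $y=(Ax+az)/A^+$.
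> 4. Measure $\nabla F(y)$ along $M^{1/2}\xi$ for a fresh uniform unit vector $\xi$, obtaining $s$.
> 5. Set $\vartheta^+=\vartheta-\operatorname{clip}(ans)\,M^{-1/2}\xi$ and $z^+=\nabla\Psi(\vartheta^+)$.
> 6. Set $x^+=y+\frac{B(A^+)}{A^+}(z^+-z)$, and continue with $(\vartheta^+,x^+,A^+)$.
>
> Return the $\alpha$-part of $x$.

### 3.2 Batched Optimization for the $L_1$ Penalty

For $g=\lambda\|\cdot\|_1$ the geometry is explicit, and many measurements can share a round. Rescale the problem so that $L=R=1$. In this variant $n=2d$, and we minimize
$$F(z)=f(z'-z'')+\lambda\sum_jz_j\qquad\text{over }z=(z',z'')\in\mathbb R^n_{\ge0}.$$
The parameters are $b=\lceil8\ell+d/\kappa\rceil$, $U=100\ell$ and $\omega=2U^2n/b$.

> **Algorithm 2: Batched $L_1$ variant**
>
> Start with $z=\mathbf 1/n$ and $A=1$. While $A<U\kappa$:
>
> 1. Set $\eta=\min\{A/\omega,\ 1/(100U)\}$ and $M=\operatorname{diag}(M_j)$, where $M_j=z_j^2/(z_j+1/n)$.
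> 2. Draw a $b\times n$ standard Gaussian matrix $S$. In one round, measure $s\approx SM^{1/2}\nabla F(z)$.
> 3. Set $z\leftarrow z-\frac\eta bM^{1/2}S^\top s$ and $A\leftarrow A+\eta/2$.
>
> Return $z'-z''$. Abort if an entry of $S$ exceeds $\ell$ in absolute value, if $\|z\|_1>3U$, or if a step changes some $z_j$ by more than $z_j/2$.

### 3.3 Interpretation

One measurement gives a gradient estimate whose variance is about $d$ times the squared gradient. This variance affects two quantities differently.

The distance to the solution is exposed to all of it. The objective is exposed only through $\operatorname{tr}(M\nabla^2F)$. In Algorithm 2 this trace is at most $\|z\|_1$, with no factor of $d$, so the objective decreases with a nearly dimension-free step size.

That decrease bounds the sum of the squared gradients, and hence the total variance of the run. The factor $d$ is therefore paid once per halving of the error.

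For this argument, the variance and the decrease must be measured in the same norm. Inactive features have large partial derivatives that offer no decrease. The barrier part of the metric suppresses these derivatives before they are measured.

## 4 Convergence Analysis

### 4.1 Proof Strategy: Paying for Variance with Descent

The first lemma collects the properties of the mirror map.

**Lemma 1.** *Under Assumption 1:*

(a) *$\Phi$ and $\Psi$ are self-concordant with trace constant $\beta\sqrt n$, for an absolute constant $\beta$.*

(b) *$\operatorname{tr}(\nabla^2F(x)\nabla^2\Psi(\vartheta))\le\tau$ for all $x,\vartheta\in\mathbb R^n$.*

(c) *Some interior point $x^\circ$ of $\mathcal X$ satisfies $F(x^\circ)\le F^\star+\epsilon/40$ and $\Phi(x^\circ)-\min\Phi\le\Delta-2$.*

The second lemma shows that one measurement achieves a constant fraction of the decrease of an exact gradient step.

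**Lemma 2.** *Fix $\vartheta$ and $y$, and let $z=\nabla\Psi(\vartheta)$, $M=\nabla^2\Psi(\vartheta)$ and $w=\nabla F(y)$. Let $a,\theta>0$ satisfy*
$$\mu:=a\sqrt n\,\|w\|_M\le2\gamma,\qquad\theta a\tau\le1/200.$$
*If steps 4 and 5 of Algorithm 1 use an exact measurement, then*
$$\mathbb E\,F\big(y+\theta(z^+-z)\big)\le F(y)-\tfrac14\theta a\|w\|_M^2.$$

Proofs of these lemmas and of the following theorems are in the appendices.

### 4.2 Rates for General Convex $g$

**Theorem 3.** *Under Assumption 1, with probability at least $2/3$, Algorithm 1 stops within*
$$T=O\big(\ell^{3/2}(d+\sqrt{d\kappa})\big)$$
*iterations and returns $\alpha\in\mathcal D$ with $\mathcal O(\alpha)\le\min_{\mathcal D}\mathcal O+\epsilon$. When cut off after $T$ iterations, it uses $\tilde O(d+\sqrt{d\kappa})$ directional derivatives of $f$, each to accuracy $\varsigma$, and $\tilde O(d+\sqrt{d\kappa})$ bits per machine.*

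### 4.3 Rates for the $L_1$ Penalty in Few Rounds

**Theorem 4.** *Suppose that the diagonal entries of $\nabla^2f$ are at most $L$, that $f+\lambda\|\cdot\|_1$ has a minimizer on $\mathbb R^d$ of $L_1$ norm at most $R$, and that $0\le\lambda\le2LR$. Let $\kappa=LR^2/\epsilon$, and define $G$ using the $L_1$ ball of radius $R$. With probability at least $2/3$, Algorithm 2 returns an $\epsilon$-optimal point. It uses $O(\ell^3\kappa)$ rounds and $\tilde O(d+\kappa)$ bits per machine.*

**Remark 1.** For $f\ge0$ and $R=f(0)/\lambda$, the condition on $\lambda$ holds whenever zero is not optimal. In that case $\lambda^2\le\|\nabla f(0)\|_\infty^2\le2Lf(0)$.

**Remark 2.** The failure probability can be reduced to $\delta$ by making $O(\log(1/\delta))$ independent runs at accuracy $\epsilon/2$ and comparing their objective values.

### 4.4 A Matching Lower Bound

**Theorem 5.** *Let $K\ge2$. Suppose that a protocol, on every lasso instance with $L=R=1$ and $\lambda=1/2$, gives the coordinator a $1/16$-optimal point with probability at least $2/3$. Then some machine exchanges $\Omega(d)$ bits in the worst case, whatever the number of rounds.*

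### 4.5 Recovering Earlier Work as a Special Case

If the solution has Euclidean norm at most $R_2$, we may take $R=\sqrt d\,R_2$. Theorem 3 then gives $\tilde O(d+dR_2\sqrt{L/\epsilon})$ measurements, which is the count of accelerated coordinate descent up to logarithms. For an $s$-sparse solution we may take $R=\sqrt s\,R_2$, and the second term improves by a factor $\sqrt{d/s}$.

## 5 Applications

### 5.1 Smooth Losses

Theorems 3 and 4 apply directly to the examples of Section 2.3. With bounded $R$, accuracy $1/m$ costs $\tilde O(d)$ bits whenever there are at least as many features as training points. Theorem 3 also allows elastic net, group and fused penalties, and arbitrary convex constraints. A growth condition gives polylogarithmic dependence on the accuracy.

**Corollary 6.** *In the $L_1$ case, suppose that $\mathcal O(\alpha)-\mathcal O(\alpha^\star)\ge\frac\nu2\|\alpha-\alpha^\star\|_1^2$ on $\mathcal D$, where $0<\nu\le L$. Then $\tilde O(d+\sqrt{dL/\nu})$ bits per machine suffice.*

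*Proof.* Suppose that $\alpha^\star$ is known to lie in an $L_1$ ball of radius $r$. Apply Theorem 3 to the intersection of this ball with $\mathcal D$, at accuracy $\max\{\epsilon,\nu r^2/8\}$. Here $\kappa\le8L/\nu$. The output is either $\epsilon$-optimal or within $r/2$ of $\alpha^\star$. In the second case, recenter at the output and repeat. There are logarithmically many stages, and Remark 2 controls their failure probabilities. ∎

### 5.2 Non-Smooth Losses and Non-Strongly Convex Regularizers

**Corollary 7.** *In the setting of Section 2.3, let the losses $\phi_i$ be convex and $1$-Lipschitz, and let $\mathcal D$ lie in an $L_1$ ball of radius $R\ge\epsilon$. For any $g$ as in (A), accuracy $\epsilon$ costs $\tilde O(d+\sqrt d\,R/\epsilon)$ bits per machine.*

*Proof.* Replace $\phi_i(t)$ by $\mathbb E\,\phi_i(t+\epsilon Z/2)$ with $Z$ standard normal. This raises each loss by an amount in $[0,\epsilon/2]$ and makes its second derivative at most $2/\epsilon$. Apply Theorem 3 at accuracy $\epsilon/2$, so that $\kappa=4R^2/\epsilon^2$. ∎

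This covers the hinge and absolute deviation losses with an $L_1$ penalty. A maximum over training points can be treated similarly.

**Corollary 8.** *Let the rows of $P\in[-1,1]^{m\times d}$ be partitioned among the machines. An $\epsilon$-minimizer of $\max_i(P\alpha)_i$ over the probability simplex can be found with $\tilde O(d+\sqrt d/\epsilon)$ bits per machine, where $\tilde O$ also hides $\log m$.*

*Proof.* Let $f(\alpha)=\nu\log\sum_ie^{(P\alpha)_i/\nu}$ with $\nu=\epsilon/(2\log2m)$. It exceeds the maximum by at most $\epsilon/2$. After eliminating one coordinate, we are in the $L_1$ case with $R=1$ and $L\le4/\nu$.

Let $\tilde f_k$ be the same expression over the rows of machine $k$. A directional derivative of $f$ is the average of those of the $\tilde f_k$, with weights proportional to $e^{\tilde f_k/\nu}$. Two rounded numbers per machine therefore implement a measurement. Apply the oracle statement of Theorem 3 at accuracy $\epsilon/2$. ∎

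## 6 Related Work

**Distributed sparse learning.** Lee et al. (2017), Wang et al. (2017) and Jordan et al. (2019) reach statistical accuracy with a few vectors per machine. They assume identically distributed samples, enough samples on each machine, and conditions of restricted eigenvalue type. Our bounds hold for every dataset. Data sketches, as in Pilanci and Wainwright (2015) and Shashank et al. (2026), cost $d$ numbers per row of the sketch. For data partitioned by feature, minimax bit bounds at statistical precision are given in arXiv:2612.12417. Ghadiri et al. (2024) study the bit complexity of regression and linear programming, with bounds at least quadratic in $d$.

**Random directions.** Nesterov and Spokoiny (2017) analyze descent along random directions, with a factor $d$ in the iteration count. Yue et al. (2023) compress messages by shared random projections and exploit the trace of the Hessian in Euclidean geometry. We use both ideas, but under our assumptions the Euclidean trace can be as large as $dL$.

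The closest result is that of Dvurechensky et al. (2021). For unconstrained smooth problems, they combine isotropic directions with an $L_1$ mirror map and obtain $\tilde O(\sqrt{dL_2R^2/\epsilon})$ directional derivatives. Here $L_2$ is the Euclidean smoothness constant, which is $dL$ for perfectly correlated features. By adapting the directions to the iterate, we replace $L_2$ by $L$ and allow regularizers and constraints, at an additive cost of $\tilde O(d)$.

**Matrix games.** Karmarkar et al. (2026) solve zero-sum games with a near-optimal $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Even at one $d$-vector per product, this is $d\epsilon^{-2/3}$ numbers. Corollary 8 uses $\tilde O(d)$ bits when $d\ge\epsilon^{-2}$.

**Borrowed tools.** Several ingredients come from online and bandit learning:

- sampling in the local norm of a barrier (Abernethy et al., 2008);
- exploration by an optimal design (Bubeck et al., 2012);
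- entropy combined with a small logarithmic barrier (Bubeck et al., 2018);
- the hyperbolic cosine potential (Ghai et al., 2020).

The coupling of the three sequences in Algorithm 1 follows Fercoq and Richtárik (2015). Definition 2 is a weakening of the strong self-concordance of Laddha et al. (2020), who related that property of the entropic barrier to isoperimetry.

## 7 Discussion

Partitioning by training point is a much smaller obstacle to $L_1$-regularized learning than existing guarantees suggest. For $\kappa\le d$, solving the problem takes the same number of bits, up to logarithms, as summing one gradient. Only sums of short linear messages are needed.

The results have limits. We do not prove that the term $\sqrt{d\kappa}$ is necessary when $\kappa>d$. We also do not know whether $\tilde O(d)$ bits can be combined with $\tilde O(\sqrt\kappa)$ rounds. Algorithm 1 evaluates the entropic barrier exactly, and we make no claim about its running time. Algorithm 2 uses only gradients and matrix-vector products, but its constants are not tuned and we have not tested it empirically.

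## Appendix A. Properties of the Mirror Map

We use three known results.

**(F1)** (Nesterov and Nemirovskii, 1994.) Sums of self-concordant functions are self-concordant. Let $\Phi$ be self-concordant, have positive definite Hessian, and tend to infinity at the boundary of its domain. Put $r=\|h\|_{\nabla^2\Phi(z)}$. If $r<1$, then $z+h$ is in the domain and
$$(1-r)^2\nabla^2\Phi(z)\preceq\nabla^2\Phi(z+h)\preceq(1-r)^{-2}\nabla^2\Phi(z).$$
For any $z+h$ in the domain, $\Phi(z+h)-\Phi(z)-\langle\nabla\Phi(z),h\rangle\ge r-\log(1+r)$.

**(F2)** (Bubeck and Eldan, 2019; Chewi, 2023.) The entropic barrier $\Phi_0$ of a convex body $\mathcal X\subset\mathbb R^n$ is a self-concordant barrier with parameter $n$. In particular, for $x\in\mathcal X$, interior $x'$ and $\delta\in(0,1]$,
$$\Phi_0((1-\delta)x+\delta x')\le\Phi_0(x')+n\log(1/\delta).$$

**(F3)** (Klartag and Lehec, 2025.) There is an absolute constant $c_1$ such that $\operatorname{Var}\|Y\|^2\le c_1k$ for every isotropic log-concave random vector $Y$ in $\mathbb R^k$.

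*Proof of Lemma 1.* **(a)** At corresponding points, a function and its conjugate have inverse Hessians. In coordinates where both equal $I$, their third derivatives are negatives of each other. Conjugation therefore preserves the constants in Definitions 1 and 2.

A matrix admissible for a sum is admissible for each summand, so trace constants add. Let $\Pi(\alpha,\zeta)=\alpha$. If $S$ is admissible for the Hessian $\Pi^\top H\Pi$, then $\Pi S\Pi^\top$ is admissible for $H$. Composition with $\Pi$ thus preserves the trace constant. It remains to treat the two summands of $\Phi$.

The second and third derivatives of $\Phi_0^*$ are the covariance and the third central moment of a log-concave vector. After centering and whitening, call this vector $Y$. For $0\preceq S\preceq I$,
$$|\operatorname{tr}(S\nabla^3\Phi_0^*[h])|=|\operatorname{Cov}(\langle h,Y\rangle,Y^\top SY)|\le\|h\|\sqrt{\operatorname{Var}(Y^\top SY)}.$$
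The matrix $S$ is a convex combination of orthogonal projections. Each projection of $Y$ is isotropic and log-concave in its range. By convexity of the standard deviation and (F3), the last square root is at most $\sqrt{c_1n}$.

For $\Lambda$, put $t_j=\langle\vartheta,v_j\rangle$ and $\pi_j=p_j\cosh t_j$. Then $H:=\nabla^2\Lambda=\sum_j\pi_jv_jv_j^\top$. The numbers $l_j=v_j^\top H^{-1}v_j$ satisfy $l_j\le2d$ and $\sum_j\pi_jl_j=d$. Since $|\sinh|\le\cosh$,
$$|h^\top\nabla^3\Lambda[h]h|\le\max_j|\langle h,v_j\rangle|\,\|h\|_H^2\le\sqrt{2d}\,\|h\|_H^3.$$
For admissible $S$, Cauchy–Schwarz gives
$$|\operatorname{tr}(S\nabla^3\Lambda[h])|\le\sum_j\pi_j|\langle h,v_j\rangle|\,l_j\le\|h\|_H\Big(\sum_j\pi_jl_j^2\Big)^{1/2}\le\sqrt2\,d\,\|h\|_H.$$
The same constants hold for $\Lambda^*$. Multiplying a function by $d$ divides both constants by $\sqrt d$. Hence $d\Lambda^*$ is self-concordant with trace constant $\sqrt{2d}$. This proves (a) with $\beta=\sqrt{c_1}+\sqrt2$.

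**(b)** Let $\alpha\in\mathcal D$ and $\vartheta'=\nabla\Lambda^*(\alpha)$. Put $t_j=\langle\vartheta',v_j\rangle$ and $\bar\Lambda=\Lambda(\vartheta')$. Using $t\sinh t\ge\cosh t-1$, Assumption 1 and $p_j\ge1/(2N)$, we get
$$\bar\Lambda-1\le\sum_jp_jt_j\sinh t_j=\langle\vartheta',\alpha\rangle\le\max_j|t_j|\le\log(4N\bar\Lambda). \tag{2}$$
Since $\log\bar\Lambda\le\bar\Lambda/2$, it follows that $\bar\Lambda\le2+2\log4N$.

Now let $M=\nabla^2\Psi(\vartheta)$ and $\alpha=\Pi\nabla\Psi(\vartheta)$. From $M^{-1}\succeq d\,\Pi^\top\nabla^2\Lambda^*(\alpha)\Pi$ we obtain $\Pi M\Pi^\top\preceq\nabla^2\Lambda(\vartheta')/d$. Therefore
$$\operatorname{tr}(\nabla^2F\,M)\le\frac1d\sum_jp_j\cosh(t_j)\,v_j^\top\nabla^2f\,v_j\le\frac{C\bar\Lambda}d\le\tau.$$

**(c)** By (2), $\Lambda^*(\alpha)=\langle\vartheta',\alpha\rangle-\bar\Lambda\le\log4N-1$ on $\mathcal D$. Also $\Lambda^*\ge-\Lambda(0)=-1$. Let $x^\star$ minimize $F$ on $\mathcal X$, let $x'$ minimize $\Phi_0$, and set $\delta=\epsilon/(40G)$. By (1) and (F2), the point $x^\circ=(1-\delta)x^\star+\delta x'$ has the stated properties. ∎

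## Appendix B. Convergence Proofs

We call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $(\ell KNG/\epsilon)^{O(1)}e^{-\ell/2}$. For large $c_0$, the negligible terms of an entire run sum to less than $1/100$.

If $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $t$ is one of its coordinates, then
$$\mathbb Et^2=1/n,\qquad\mathbb Et^4\le3/n^2,\qquad\Pr(|t|>u)\le2e^{-nu^2/2}. \tag{3}$$

### B.1 Proof of the Descent Lemma (Lemma 2)

Choose coordinates in which $M=I$. By Lemma 1(b), $\nabla^2F$ has trace at most $\tau$ everywhere, and hence norm at most $\tau$. We may assume $w\ne0$.

Put $e=w/\|w\|$, $t=\langle\xi,e\rangle$ and $\rho=\operatorname{clip}(\mu\sqrt n\,t)$. Then $\vartheta^+=\vartheta-\rho\xi$ and $\rho t\ge0$. By (3), clipping occurs with probability at most $2e^{-\rho_0^2/(8\gamma^2)}\le2e^{-\ell}$. Symmetry around $e$ now gives
$$\mathbb E[\rho\xi]=\sigma aw\ \text{ with }\ 1-2ne^{-\ell}\le\sigma\le1,\qquad\mathbb E\rho^2\le\mu^2,\qquad\mathbb E[\rho^2t^2]\le\frac{3\mu^2}n. \tag{4}$$

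Condition on $t$. Then $\vartheta^+$ is uniform on a sphere in the hyperplane $\vartheta_c+e^\perp$, with center $\vartheta_c=\vartheta-\rho te$ and radius $r_1=|\rho|\sqrt{1-t^2}$. The disc that it bounds lies within distance $\rho_0$ of $\vartheta$. In that ball, (F1) gives $\frac12I\preceq\nabla^2\Psi\preceq2I$.

Let $P$ be the projection onto $e^\perp$. The matrix $P/2$ is admissible throughout the disc, so Lemma 1(a) gives
$$|\operatorname{tr}(P\nabla^3\Psi[h])|\le3\beta\sqrt n\,\|h\|\qquad\text{for all }h. \tag{5}$$

For a $C^2$ function $\phi$, let $\bar\phi(r)$ be its mean over the sphere of radius $r$ about $\vartheta_c$ in this hyperplane. The divergence theorem gives
$$\bar\phi'(r)=\frac r{n-1}\cdot\big(\text{mean of }\operatorname{tr}(P\nabla^2\phi)\text{ over the disc of radius }r\big). \tag{6}$$
Note that $\int_0^{r_1}\frac r{n-1}\,dr\le\rho^2/n$.

**The linear term.** Apply (6) to $\phi=\langle w,\nabla\Psi(\cdot)-z\rangle$. Its value at $\vartheta_c$ is at most $-\frac12\rho t\|w\|$. By (5),
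$$\mathbb E[\langle w,z^+-z\rangle\mid t]\le-\tfrac12\rho t\|w\|+3\beta\rho^2\|w\|/\sqrt n.$$
We have $\mu=a\sqrt n\|w\|$, $\sigma\ge0.9$ and $3\beta\mu\le0.06$. Averaging over $t$ with (4) gives
$$\mathbb E\langle w,z^+-z\rangle\le-(\sigma/2-3\beta\mu)\,a\|w\|^2\le-\tfrac38a\|w\|^2. \tag{7}$$

**The remainder.** For $\vartheta'$ in the disc, let $x'=y+\theta(\nabla\Psi(\vartheta')-z)$ and
$$\chi(\vartheta')=F(x')-F(y)-\langle w,x'-y\rangle\ge0.$$
Since $F$ is convex and $\tau$-smooth on $\mathbb R^n$, we have $\|\nabla F(x')-w\|^2\le2\tau\chi$. Write $M'=\nabla^2\Psi(\vartheta')$. The chain rule and (5) give
$$\begin{aligned}\operatorname{tr}(P\nabla^2\chi)&=\theta^2\operatorname{tr}(PM'\nabla^2F(x')M')+\theta\operatorname{tr}\big(P\nabla^3\Psi[\nabla F(x')-w]\big)\\&\le4\theta^2\tau+3\theta\beta\sqrt{2n\tau\chi}.\end{aligned}$$

Let $X=\max_{r\le r_1}\bar\chi(r)$. By Jensen's inequality, the mean of $\sqrt\chi$ over each disc is at most $\sqrt X$. Also $\chi(\vartheta_c)\le2\theta^2\tau\rho^2t^2$. Integrating (6) yields
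$$X\le2\theta^2\tau\rho^2t^2+\frac{4\theta^2\tau\rho^2}n+3\theta\beta\rho^2\sqrt{\frac{2\tau X}n}.$$
The last term is at most $X/2+9\beta^2\rho^4\theta^2\tau/n$, and $9\beta^2\rho^2\le1$. Hence $X\le\theta^2\tau(4\rho^2t^2+10\rho^2/n)$. By (4),
$$\mathbb E\chi(\vartheta^+)\le22\,\theta^2\tau a^2\|w\|^2\le\tfrac18\theta a\|w\|^2.$$
Adding $\theta$ times (7) proves the lemma. ∎

### B.2 Proof of the Main Convergence Result (Theorem 3)

Write $B=B(A)$, $B^+=B(A^+)$, $\theta=B^+/A^+$ and $w=\nabla F(y)$.

**Feasibility.** We claim that $Ax-Bz\in(A-B)\mathcal X$ at every iteration. This holds initially because $x=z$. The function $B(\cdot)$ is $1$-Lipschitz, so $B+a-B^+\ge0$. The identity
$$A^+x^+-B^+z^+=(Ax-Bz)+(B+a-B^+)z$$
then preserves the claim. Thus $x$, $y$ and $z$ all lie in $\mathcal X$.

By (F1), $z+M^{1/2}\xi\in\mathcal X$ for every unit vector $\xi$. Each transmitted derivative is therefore at most $G$ in absolute value and takes $O(\ell)$ bits.

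**Step sizes.** By (3), $nt^2$ is sub-exponential with mean one. By Bernstein's inequality, an average of $J=\Theta(\ell)$ copies lies in $[1/4,4]$ except with probability $e^{-\ell}$. Outside this event,
$$\|\nabla F(x)\|_M\le\hat G\le4\|\nabla F(x)\|_M+4\sqrt n\,\varsigma. \tag{8}$$

Since $a\le B^+/\omega$, the definition of $B(\cdot)$ gives
$$\theta a\tau\le\frac1{200},\qquad\frac{a^2}{A^+}\le\frac1{200\,\omega\tau}.$$
Let $\bar H$ be the mean Hessian of $F$ on the segment $[x,y]$. Assumption 1 gives $\|z-x\|_{\bar H}\le2\sqrt C$. Using Lemma 1(b) and $C/\tau\le n$,
$$a\sqrt n\,\|w-\nabla F(x)\|_M\le a\sqrt{n\tau}\,\|y-x\|_{\bar H}\le2\sqrt{n\tau C}\,\frac{a^2}{A^+}\le\frac\gamma{100}.$$

Consequently, (8) implies $\mu:=a\sqrt n\|w\|_M\le2\gamma$, and Lemma 2 applies. Call an iteration *short* if $a<B/\omega$. In a short iteration $a\sqrt n\,\hat G=\gamma$, so (8) also implies $\mu\ge\gamma/8$.

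**One iteration.** Define
$$V=\Phi(x^\circ)+\Psi(\vartheta)-\langle\vartheta,x^\circ\rangle,\qquad\mathcal E=A(F(x)-F^\star)+V.$$
Here $V$ is the Bregman divergence of $\Phi$ between $x^\circ$ and $z$. Both terms of $\mathcal E$ are nonnegative.

Condition on everything before step 4. Assume (8) and $\mathcal E\le20\Delta$, and first suppose that the measurement is exact. Convexity and $A(y-x)=a(z-y)$ give
$$A^+F(y)\le AF(x)+aF(x^\circ)+a\langle w,z-x^\circ\rangle.$$
Lemma 2 and $B^+\ge\omega a$ give
$$A^+\,\mathbb EF(x^+)\le A^+F(y)-\tfrac14\omega a^2\|w\|_M^2=A^+F(y)-\frac{\mu^2}{4\gamma}.$$
Along the step, $\nabla^2\Psi\preceq2M$. Hence (4) gives
$$\mathbb EV^+\le V-\sigma a\langle w,z-x^\circ\rangle+\mu^2.$$
Add these inequalities. By (1), the term $(1-\sigma)a\langle w,z-x^\circ\rangle$ is negligible. Since $\gamma\le1/8$,
$$\mathbb E\,\mathcal E^+\le\mathcal E+\frac{a\epsilon}{40}-\frac{\mu^2}{8\gamma}+\mathrm{negl}. \tag{9}$$

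Rounding changes $\rho$ by at most $an\varsigma$. In coordinates where $M=I$, (F1) gives $\|z-x^\circ\|\le2V+2$. Together with (1), it also gives $\|\nabla F\|\le G$ on $\mathcal X$. The derivative of $\mathcal E^+$ with respect to $\rho\in[-\rho_0,\rho_0]$ is therefore at most $2V+3+2B^+G$ in absolute value. The effect of rounding is negligible, and (9) holds for the actual algorithm.

**The whole run.** Stop the process when the algorithm ends, when $T$ iterations have passed, when (8) fails, or when $\mathcal E>20\Delta$, whichever comes first.

Initially $\mathcal E\le\Delta-1$, by (1) and Lemma 1(c). Since $a\le A$, the step sizes sum to at most $40\Delta/\epsilon$. Summing (9) up to the stopping time gives
$$\mathbb E\,\mathcal E_{\rm stop}+\frac\gamma{512}\,\mathbb E[\text{number of short iterations}]\le2\Delta.$$
By Markov's inequality, each of the following has probability at most $1/10$:

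- stopping with $\mathcal E>20\Delta$;
- making more than $10240\Delta/\gamma$ short iterations.

The probability that (8) ever fails is negligible.

An iteration that is not short either multiplies $A$ by $1+1/\omega$ or increases $\sqrt A$ by at least $1/(3\sqrt{200\omega\tau})$. There are at most $O(\omega\ell+\sqrt{\omega\tau\Delta/\epsilon})$ such iterations. We have $\omega=O(d\sqrt\ell)$, $\tau=O(C\ell/d)$ and $\Delta=O(d\ell)$. Both iteration counts are thus $O(\ell^{3/2}(d+\sqrt{d\kappa}))$.

Choose $T$ larger than their sum. With probability at least $2/3$, the algorithm ends with $\mathcal E\le20\Delta$ and $A\ge20\Delta/\epsilon$. Then $\mathcal O(\alpha)\le F(x)\le F^\star+\epsilon$. Each iteration uses $O(\ell)$ measurements. ∎

### B.3 Proof of the Result for the $L_1$ Penalty (Theorem 4)

After rescaling, $\epsilon=1/\kappa$, $\lambda\le2$, and all entries of $\nabla^2F$ lie in $[-1,1]$. Let $x^\star$ minimize $F$ on the orthant, with $\|x^\star\|_1\le1$. Its gradient $w^\star$ lies in $[0,4]^n$ and vanishes on the support of $x^\star$.

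Write $w=\nabla F(z)$ and $\Gamma=F(z)-F(x^\star)$. The function $F-\langle w^\star,\cdot\rangle$ is minimized over $\mathbb R^n$ at $x^\star$. A step from $z$ along coordinate $j$ lowers it by at least $(w_j-w_j^\star)^2/2$. Since $\langle w^\star,z-x^\star\rangle\ge0$,
$$\sum_jx_j^\star w_j^2\le\|w-w^\star\|_\infty^2\le2\Gamma. \tag{10}$$

**The potential.** Let $x=x^\star+e^{-\ell}\mathbf 1$, so that $\|x\|_1\le2$. Define $\mathcal E=A\Gamma+V(z)$, where
$$V(z)=\sum_j\Big[z_j-x_j-x_j\log\frac{z_j}{x_j}\Big]+\frac1n\sum_j\Big[\frac{x_j}{z_j}-1-\log\frac{x_j}{z_j}\Big].$$
Each bracket is nonnegative. Initially $\Gamma\le12$ and $V\le3+2\log2n+\ell$, so $\mathcal E\le2\ell$.

Consider an iteration with $\mathcal E\le U$. The inequality $\log u\le u/2$ gives the first two of the following bounds, and smoothness gives the third:
$$\|z\|_1\le2U+4\le3U,\qquad\sum_j\frac{x_j}{z_j}\le2n(U+1),\qquad\|w\|_\infty\le5+\|z\|_1\le3U. \tag{11}$$
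We have $\partial_jV=(z_j-x_j)/M_j$ and $\partial_j^2V\le x_j/z_j^2+2x_j/(nz_j^3)$. If $|h_j|\le z_j/2$ for all $j$, Taylor's theorem therefore gives
$$V(z+h)\le V(z)+\sum_j\frac{(z_j-x_j)h_j}{M_j}+8\sum_j\frac{x_jh_j^2}{z_jM_j}. \tag{12}$$
For arbitrary $h$, let $Q(h)$ be the right side of (12) plus $(A+\eta/2)(F(z+h)-F(x^\star))$.

**The exact step.** Put $q=M^{1/2}w$ and $h=-\frac\eta bM^{1/2}S^\top Sq$. If $q=0$, then $h=0$ and the estimates below are immediate. Otherwise let $\chi=\|Sq\|^2/(b\|q\|^2)$, so that $\mathbb E\chi=1$ and $\mathbb E\chi^2\le3$. Given $Sq$,
$$h=-\eta\chi Mw+Z,$$
where $Z$ is a centered Gaussian vector with covariance at most $\eta^2\chi\|q\|^2M/b$.

Gaussian interpolation gives $\mathbb EF(p+Z)\le F(p)+\frac12\sup\operatorname{tr}(\nabla^2F\operatorname{Cov}Z)$ for any fixed $p$. Moreover, $M_j\le z_j$ implies $\operatorname{tr}(\nabla^2F\,M)\le\|z\|_1$ and $\|Mw\|_1^2\le\|z\|_1\|q\|^2$. Hence
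$$\mathbb EF(z+h)\le F(z)-\eta\|q\|^2(1-2\eta\|z\|_1)\le F(z)-\tfrac\eta2\|q\|^2. \tag{13}$$

We also have $\mathbb Eh=-\eta Mw$ and $\mathbb Eh_j^2\le\eta^2M_j(2q_j^2+\|q\|^2/b)$. Together with (11) and (13), these give
$$\begin{aligned}\mathbb EQ(h)-\mathcal E\le{}&\Big[\frac\eta2\Gamma-\eta\langle w,z-x\rangle+16\eta^2\sum_jx_jw_j^2\Big]\\&+\Big[\frac{16(U+1)n}b\,\eta^2-\frac{A\eta}2\Big]\|q\|^2.\end{aligned}$$
In the first bracket, replacing $x$ by $x^\star$ has negligible effect. The bracket is then nonpositive, by convexity, (10) and $\eta\le1/64$. The second bracket is nonpositive because $A\ge\omega\eta$. Thus
$$\mathbb EQ(h)\le\mathcal E+\mathrm{negl}. \tag{14}$$

**The step is small in every coordinate.** By (11), $\eta\|w\|_\infty\le0.03$. The point $z-\eta Mw$ is therefore feasible, and its value is at most $F(z)-\eta\|q\|^2/2$. It follows that
$$\eta^2\|q\|^2\le2\eta\Gamma\le2U/\omega=b/(Un).$$

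Except with probability $e^{-b/8}\le e^{-\ell}$, we have $\chi\le2$. Since $M_j/z_j^2\le n$, each $Z_j/z_j$ then has variance at most $2/U$. It exceeds $1/4$ in absolute value with probability at most $2e^{-U/64}\le2e^{-\ell}$.

Call the iteration *good* if $|h_j|\le z_j/3$ for all $j$ and all entries of $S$ are at most $\ell$ in absolute value. The bounds above show that it is good except with probability $O(nb\,e^{-\ell})$.

Put $r_j=h_j/z_j$. By (11) and convexity, $Q(h)\ge-O(AU^2)\|r\|_\infty$. Also $\mathbb E\|r\|_\infty^2\le n$. By Cauchy–Schwarz, restricting the expectation in (14) to the good event increases it by a negligible amount.

On the good event, rounding changes each $r_j$ by at most $\sqrt n\,\ell\varsigma$. By (11), $Q$ is $O(AU^2)$-Lipschitz in $r$ on $\{\|r\|_\infty\le1/2\}$. So (12) applies to the actual step, and
$$\mathbb E[\mathcal E^+\mathbf 1_{\rm good}]\le\mathcal E+\mathrm{negl}.$$

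**The whole run.** Stop at the first iteration that is not good, assigning it potential zero, or at the first time that $\mathcal E>U$. The stopped potential has expectation at most $2\ell+1$. By Markov's inequality and a union bound, neither kind of stop occurs, with probability at least $2/3$. In that case the algorithm does not abort, and it ends with $\Gamma\le U/A\le\epsilon$. The returned point has objective value at most $F(z)$.

Each round multiplies $A$ by $1+1/(2\omega)$ or adds $1/(200U)$ to it. Since $1\le\omega\le4U^2\kappa$, there are $O(\ell^3\kappa)$ rounds.

Convexity of the $f_k$ gives $0\preceq\nabla^2f_k\preceq\nabla^2f$. Hence $\|\nabla f_k\|_\infty\le G+3U$ at every measured point, and each measurement takes $O(\ell)$ bits. The total is $O(\ell^4\kappa b)=\tilde O(d+\kappa)$. ∎

## Appendix C. Proof of the Lower Bound (Theorem 5)

Deciding whether two sets $S_1,S_2\subseteq[d]$ intersect requires $\Omega(d)$ bits between their holders. This holds with shared randomness and any constant error below $1/2$ (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

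For $k=1,2$, give machine $k$ the indicator vector $x_k$ of $S_k$ as its only training point, with label $1$. The other machines hold nothing. The objective is
$$\mathcal O(\alpha)=\tfrac14\sum_{k=1}^2(x_k^\top\alpha-1)^2+\tfrac12\|\alpha\|_1,$$
for which $L=R=1$ are valid.

If $j\in S_1\cap S_2$, then $\mathcal O(e_j/2)=3/8$. A successful output therefore has $\mathcal O(\alpha)\le7/16$, and so $\|\alpha\|_1\le7/8$. Linearizing the loss at zero gives
$$\mathcal O(\alpha)\ge\tfrac12-\tfrac12\sum_{j\in S_1\cap S_2}|\alpha_j|.$$
Thus at least $1/7$ of the $L_1$ mass of $\alpha$ lies on the intersection.

Let one player simulate machine 1 and the other simulate everything else. They sample $40$ indices with probabilities proportional to $|\alpha_j|$ and test them, using $O(\log d)$ further bits. They report an intersection only if they find one. This never errs on disjoint sets, and it succeeds with probability above $0.6$ on intersecting sets. Machine 1 must therefore exchange $\Omega(d)$ bits. ∎
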